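# Consolidating Thin Markets: How Many Orders Does a Combinatorial Options Exchange Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A *combinatorial exchange* lets traders design their own contracts, so few orders have a direct counterparty. Wang et al. (EC 2021) proposed netting orders across contracts at no risk to the exchange, and proved that doing so optimally is coNP-hard for options on portfolios. We ask whether a polynomial-time exchange can still solve the thin market problem. Orders are independent draws from an unknown distribution, and payoffs lie in $[0,1]$. The target is the surplus per order that would arise if every contract had its own infinitely deep market.

For any family of securities, polynomial time and polynomially many orders suffice to approach this target, with exponentially small default probability on every order book, *if and only if* the family is efficiently agnostically learnable. The exchange can then also be made truthful in limit prices.

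For options on arbitrary portfolios of $U$ assets with capped prices, optimal clearing comes within $\varepsilon$ of the target with $O(U/\varepsilon^2)$ orders. When strikes have bounded density given the portfolio, we give a riskless mechanism that uses $U^{O(1/\sqrt\varepsilon)}$ orders and runs in polynomial time for each fixed $\varepsilon$. Under the noisy XOR assumption, this exponent is optimal within a factor $\pi+o(1)$ as $\varepsilon\to0$. For unrestricted strikes, the exponent is $O(1/\varepsilon)$ and, under the same assumption, $\Omega(\varepsilon^{-2/3})$.

## 1 Introduction

A *combinatorial financial option* is a call or a put on a portfolio chosen by the trader. For example, a call on two shares of Apple and one of Microsoft with strike 900 pays $\max\{2S_{\rm AAPL}+S_{\rm MSFT}-900,\,0\}$. Such freedom makes every individual market thin, because two traders rarely choose the same contract. Wang, Pennock, Devanur, Rothschild, Tao, and Wellman [31] addressed this with an exchange that accepts orders on different contracts whenever its net liability is covered in every future state. They proved that optimal clearing is coNP-hard. They asked which restrictions allow efficient matching, and how often such a market should clear.

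Worst-case hardness leaves two matters unsettled. *First*, it does not say whether consolidation can serve its purpose. An exchange might miss the most intricate arbitrage and still recover the trades that thin markets lose. *Second*, it does not say how many traders are needed. A larger book is a larger optimization problem, but it also offers more ways to offset risk.

We study both matters for orders drawn independently from an unknown distribution. The *shortfall* of an exchange is the expected surplus per order that it loses relative to an infinitely deep double auction for each contract. If those deep markets clear at mutually arbitrage-free prices, the shortfall also bounds the loss relative to optimal clearing.

### 1.1 An Exchange for Arbitrary Securities

Our first result covers every family of securities with bounded payoffs. View each future state as a function that maps contracts to payoffs. We prove that an efficient exchange with small shortfall exists exactly when this class of functions is efficiently agnostically learnable. Here the exchange may default with probability $2^{-n}$ on a book of $n$ orders. The probability is over its own coins, and the bound holds for every book.

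The exchange posts prices and audits the resulting trades with a learning algorithm. The learner may output a payoff function that corresponds to no real state, which is how the exchange avoids the hard separation problem. The converse shows that no other design can succeed where learning fails.

### 1.2 An Exchange for Combinatorial Financial Options

Our second result determines, up to a constant factor, the best shortfall for options on $U$ assets with capped prices. An option may involve any number of assets. Suppose that strikes have density at most $\varphi$ given the portfolio, and that the book holds $U^\tau$ orders. For every $\tau>1$, the shortfall of optimal clearing vanishes as $U$ grows. The best limiting shortfall $\varepsilon^*_\varphi(\tau)$ of a polynomial-time exchange instead satisfies

$$(1-o(1))\,\frac{\varphi}{16\tau^2}\;\le\;\varepsilon^*_\varphi(\tau)\;\le\;(\pi^2+o(1))\,\frac{\varphi}{16\tau^2}\qquad(\tau\to\infty).$$

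The upper bound is unconditional and comes from a deterministic mechanism that never defaults. The lower bound assumes that noisy XOR is hard. It uses only calls on equally weighted, long-only baskets. On those orders, optimal clearing realizes almost all of the available surplus, while every polynomial-time exchange realizes a vanishing fraction of it.

### 1.3 Roadmap

Section 2 reviews related work, and Section 3 sets up the model. Section 4 gives the equivalence with learning (Theorems 1 and 2). Section 5 proves the lower bound for options (Theorem 3) and gives the mechanism that matches it (Theorem 4). Section 6 discusses what remains open.

## 2 Related Work

### 2.1 Combinatorial Market Design

Exact matching is hard for Boolean bets [13], pairwise bets on rankings [5], and combinatorial options [31]. Market makers have been linked to no-regret learning [6]. They can be made tractable by relaxing price consistency [1, 10], or by exploiting structure in the securities or the order flow [19, 27]. Kroer et al. [25] combine Frank–Wolfe steps with an integer programming oracle. We borrow both relaxed consistency and Frank–Wolfe steps. Those works study subsidized market makers, whereas our exchange has no subsidy and is judged by gains from trade.

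Large double auctions for one good are known to be nearly efficient [26, 28]. In our setting, each good may appear in only one order. Balcan et al. [3] use sample complexity to reduce revenue-maximizing mechanism design to algorithmic pricing. We know of no earlier characterization of the securities for which an efficient exchange can overcome thinness.

### 2.2 Learning and Refutation

Agnostic learning is due to Kearns, Schapire, and Sellie [21]. Kothari and Livni [23] proved it equivalent to distinguishing correlated labels from random ones, and Vadhan [30] proved a realizable analogue. Theorem 2 reduces that distinguishing problem to running an exchange, and then follows their hybrid argument and agnostic boosting [12, 20]. The audit-and-update loop of Theorem 1 resembles multicalibration [18].

Tradeoffs between sample size and computation based on random constraint satisfaction appear in [4, 8]. Polynomials of degree $O(1/\varepsilon)$ have been used to learn the option payoff, or ReLU [15], and noisy parities to prove hardness for it [14]. Certification by sandwiching polynomials appears in testable learning [16]. Our use of Grothendieck's inequality follows [29]. With these tools we obtain upper and lower bounds of the same order in the exponent, for arbitrary distributions of portfolios with smooth strikes.

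## 3 Background and Notations

A market of size $U$ has a set $\mathcal C$ of contracts, a set $\Omega$ of states, and payoffs $f(c,S)\in[0,1]$. An *order* $o=(c,\sigma,v)$ asks to buy ($\sigma=1$) or sell ($\sigma=-1$) one unit of $c$ at limit price $v\in[0,1]$. Contracts and prices are encoded in $\mathrm{poly}(U)$ bits. We write $z^+=\max\{z,0\}$ and set $\operatorname{sign}(0)=1$.

Given a book of $n$ orders, a *match* consists of fills $x\in[0,1]^n$ and a reserve $L\in\mathbb R$. Optimal clearing [31] solves

$$\max_{x,L}\ \ W:=\sum_i\sigma_ix_iv_i-L\qquad\text{s.t.}\quad\sum_i\sigma_ix_if(c_i,S)\le L\quad\forall S\in\Omega.\tag{OPT}$$

We call $W$ the *surplus*, and call a match *covered* if it satisfies the constraint. An *exchange* is an algorithm that maps books to matches. It is *riskless* if its output is always covered. It is *safe* if, on every book, its output is covered with probability at least $1-2^{-n}$. Let $\overline W=W$ for a covered match and $\overline W=0$ otherwise.

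An *order flow* $P$ is a distribution over orders. The book consists of $n$ independent draws from $P$, which the exchange does not know.

**Definition 1 (Shortfall).** A rule $x(o)\in[0,1]$ is *balanced* if $\mathbb E_P[\sigma x(o)\mid c]=0$ for every contract $c$ in the support of $P$. The *deep-market surplus* $G(P)$ is the maximum of $\mathbb E_P[\sigma x(o)v]$ over balanced rules. The *shortfall* of an exchange is $G(P)-\mathbb E[\overline W]/n$.

**Example 1 (A thin market).** Each trader chooses a call on ten random stocks out of 500. Half of the traders bid $0.03$ above a common model price, and half ask $0.03$ below it. Then $G(P)=0.03$. There are more than $10^{20}$ baskets, so separate markets are unlikely to execute any of the first million orders. ∎

**Lemma 1.**

(a) For every $p:\mathcal C\to[0,1]$, we have $G(P)\le\mathbb E_P[(\sigma(v-p(c)))^+]$.

(b) If $p(c)=\mathbb E_{S\sim\mu}f(c,S)$ for a distribution $\mu$ on states, every covered match has $W\le\sum_ix_i\sigma_i(v_i-p(c_i))$. In particular, $W\le n$.

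*Proof.* A balanced rule has $\mathbb E[\sigma xv]=\mathbb E[x\sigma(v-p(c))]$, which gives (a). Averaging the constraint of (OPT) over $\mu$ gives (b). ∎

Call $P$ *coherent* if (a) holds with equality for some $p$ of the form in (b). This says that the deep markets clear at arbitrage-free prices. For a coherent flow, the expected value of (OPT) is at most $nG(P)$. An exchange with shortfall $\varepsilon$ is then within $\varepsilon n$ of optimal clearing in expectation.

## 4 Consolidating Arbitrary Securities

This section characterizes the markets in which an efficient exchange can have small shortfall.

**Definition 2 (Agnostic learner).** An *$(\varepsilon,m)$-learner* receives $m$ independent samples $(c,y)$ from an arbitrary distribution on $\mathcal C\times\{\pm1\}$. It outputs a function $h:\mathcal C\to[0,1]$ that, with probability at least $1/2$, satisfies

$$\mathbb E[y\,h(c)]\ \ge\ \sup_{S\in\Omega}\mathbb E[y\,f(c,S)]-\varepsilon .$$

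Its running time includes the time to evaluate $h$ on a contract.

For binary payoffs, this is the usual notion of improper agnostic learning.

### 4.1 Matching Orders with a Learner

The algorithm of [31] searches for the state that hurts the exchange most. We ask the learner for a function that hurts it almost as much. If none is found, the trades can be executed. If one is found, it identifies contracts in excess demand, and their prices rise.

> **Algorithm 1.** Clear batches at audited prices.
>
> **Input:** A book of $n$ orders and an $(\varepsilon,m)$-learner.
> **Output:** A match $(x,L)$.
>
> Set $\eta=\varepsilon^3/8$ and $B=\lceil m\varepsilon^{-2}+2\varepsilon^{-3}\ln(5(2n+1)\varepsilon^{-3})\rceil$. Start with $p\equiv1/2$, $x=0$, and $L=0$. For each of the $T=\lfloor n/B\rfloor$ consecutive batches of $B$ orders:
>
> 1. Draw independent fees $\lambda_i$ uniformly from $\{4\varepsilon+j\eta:0\le j<\varepsilon/\eta\}$. Offer order $i$ the price $p(c_i)+\sigma_i\lambda_i$. Let $I=\{i:\sigma_i(v_i-p(c_i))>\lambda_i\}$ be the orders that accept.
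> 2. If $|I|<\varepsilon B$, go to the next batch.
> 3. Run the learner $2n$ times, each time on $m$ fresh uniform draws from the pairs $(c_i,\sigma_i)$, $i\in I$.
> 4. If some output $h$ has $\sum_{i\in I}\sigma_i(h(c_i)-p(c_i))>3\varepsilon|I|$, cancel the batch and update $p\leftarrow(1-\eta)p+\eta h$.
> 5. Otherwise, fill the orders in $I$ at their offered prices, and add the net premium $\sum_{i\in I}(\sigma_ip(c_i)+\lambda_i)$ to $L$.

For the incentive claim below, each trader has quasilinear utility and places one order. The contract, side, and position of that order are fixed.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $1/\varepsilon\ge20$ be an integer, and suppose that the market has an $(\varepsilon,m)$-learner. Algorithm 1 is safe, uses no partial fills, and is individually rational and dominant-strategy truthful in limit prices. Its running time is polynomial in $n$, $U$, $1/\varepsilon$, and the learner's time. If $n\ge C(m\varepsilon^{-8}+\varepsilon^{-10})$, its shortfall is at most $10\varepsilon$ on every flow.*

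*Proof.* The function $p$ is a mixture of a constant and at most $T$ learner outputs, which gives the running time.

*Incentives.* A trader's offered price does not depend on her report. Rejecting gives her nothing, and accepting gives her either that trade or nothing. It is therefore optimal to accept exactly the profitable offers, as a truthful report does.

*Safety.* Fix any book, and suppose that in some audited batch a state $S$ has
$$\sum_{i\in I}\sigma_i(f(c_i,S)-p(c_i))>4\varepsilon|I|.$$
Each run of the learner then triggers step 4 with probability at least $1/2$. So the probability that any such batch is executed is at most $n2^{-2n}\le2^{-n}$. In every other executed batch, the net premium covers the liability in all states, because each fee is at least $4\varepsilon$.

*Surplus.* For an order from $P$ and an independent fee $\lambda$, define
$$\Phi(p)=\mathbb E[(\sigma(v-p(c))-\lambda)^+]\in[0,1].$$
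Given the past, the expected surplus of a batch, if it were always executed, would be $B\Phi(p)$. By Lemma 1(a), this is at least $B(G(P)-5\varepsilon)$. Step 2 forgoes at most $\varepsilon B$ of surplus, and step 4 at most $B$. It remains to bound the number of updates.

Condition on the past. Let $\beta$ be the probability that an order accepts, let $Q$ be the law of $(c,\sigma)$ given acceptance, and put $\gamma(h)=\mathbb E_Q[\sigma(h(c)-p(c))]$. Call an update *misleading* if $\beta<\varepsilon/2$ or $\gamma(h)\le\varepsilon$.

**Claim 1.** *A batch produces a misleading update with probability at most $\varepsilon^3/5$.*

If $\beta<\varepsilon/2$, Hoeffding's inequality gives $\Pr[|I|\ge\varepsilon B]\le e^{-\varepsilon^2B/2}$. Next, condition on a set $I$ with $|I|\ge\varepsilon B$. Its pairs are independent draws from $Q$. For one run of the learner, condition also on its coins, its sampled indices, and the pairs at those indices. This fixes $h$ and leaves the other pairs independent.

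The sampled indices contribute at most $m\le\varepsilon|I|$ to the sum in step 4. If $\gamma(h)\le\varepsilon$, the other indices contribute at most $\varepsilon|I|$ in expectation. By Hoeffding's inequality, the sum then exceeds $3\varepsilon|I|$ with probability at most $e^{-\varepsilon^2|I|/2}$. A union bound gives a total of at most $(2n+1)e^{-\varepsilon^3B/2}\le\varepsilon^3/5$, proving the claim.

For $|\delta|\le\eta$ and real $a$,
$$(a-\delta-\lambda)^+\le(a-\lambda)^+-\delta\,\mathbf 1[a>\lambda]+\eta\,\mathbf 1[\lambda\text{ lies weakly between }a-\delta\text{ and }a].$$
At most two of the $\varepsilon/\eta$ possible fees lie in that interval. Taking $a=\sigma(v-p(c))$ and $\delta=\eta\sigma(h(c)-p(c))$ yields
$$\Phi((1-\eta)p+\eta h)\le\Phi(p)-\eta\beta\gamma(h)+2\eta^2/\varepsilon .$$
Thus an update that is not misleading lowers $\Phi$ by at least $\varepsilon^5/32$. No update raises $\Phi$ by more than $\eta$, since no price moves by more than $\eta$. If $D$ updates are misleading, the total number of updates is therefore at most
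$$32\varepsilon^{-5}(1+\eta D)+D\le32\varepsilon^{-5}+5\varepsilon^{-2}D.$$

For large enough $C$ we have $T\ge32\varepsilon^{-6}$, so Claim 1 bounds the expected number of updates by $2\varepsilon T$. Since $(1-\varepsilon)n\le TB\le n$,
$$\mathbb E[W]\ge TB\,(G(P)-8\varepsilon)\ge n\,(G(P)-9\varepsilon).$$
Finally, the algorithm always has $W\le n$. Discarding uncovered outcomes costs at most $2^{-n}n\le\varepsilon n$. ∎

### 4.2 Learning from an Exchange

The converse requires neither truthfulness nor posted prices. We turn positive examples into buy orders and negative examples into sell orders. Random labels give a balanced flow, which a good exchange must clear. Labels correlated with a state give a flow that no safe exchange can clear as well. The exchange therefore detects correlation, and detection can be boosted into learning. The proof is in Appendix A.

**Theorem 2.** *Let $\varepsilon\le1/20$ and $n\ge\varepsilon^{-2}$. Suppose that a safe exchange has shortfall at most $\varepsilon$ with $n$ orders on every flow. Then the market has a $(19\varepsilon,\,O(n^4\log n))$-learner whose running time is polynomial in $n$, $U$, and the time of the exchange.*

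**Corollary 2.1.** *For a family of markets with payoffs in $[0,1]$, the following are equivalent.*

1. *There is a safe exchange, running in time $\mathrm{poly}(n,U,1/\varepsilon)$, with shortfall at most $\varepsilon$ on every flow once $n\ge\mathrm{poly}(U,1/\varepsilon)$.*
2. *There is such an exchange that is also truthful in limit prices and uses no partial fills.*
3. *The family is agnostically learnable in time $\mathrm{poly}(U,1/\varepsilon)$.*

*The equivalence also holds when polynomial bounds are required only for each fixed $\varepsilon$.*

*Remarks.* Known results on learning now apply to market design.

1. **Rankings.** Exact matching of bets "$i$ beats $j$" on $U$ candidates is NP-hard [5]. Hazan, Kale, and Shalev-Shwartz [17] predict such bets in polynomial time, with regret $O(\sqrt{mU\log^3U})$ over $m$ rounds against the best ranking. Online-to-batch conversion and Theorem 1 give an efficient exchange with $O(U\log^3U)$ orders for each fixed $\varepsilon$.
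2. **Parlays.** A parlay on a set $A$ of events pays 1 if all of them occur. If $F$ is the set of failed events, the payoff is the conjunction $\prod_{j\in F}\mathbf 1[j\notin A]$. Consolidating parlays is thus equivalent to agnostically learning conjunctions. For fixed $\varepsilon$, this takes $2^{\tilde O(U^{1/3})}$ time and orders by [9]. A fully polynomial exchange would learn DNF formulas in polynomial time [21].

## 5 Combinatorial Financial Options

We now consider options on $U$ assets whose settlement prices are capped and scaled so that $S\in[0,1]^U$. A call pays $(\omega^\top S-K)^+$, and a put is a call with $(\omega,K)$ negated. One unit has $\|\omega\|_1=1$, and the strike lies within the range of the portfolio's values. Substituting $s=2S-\mathbf 1$ and $\kappa=2K-\sum_j\omega_j$ gives the following form.

**Definition 3 (Options market).** States are vectors $s\in[-1,1]^U$. A contract is a pair $(\omega,\kappa)$ with $\|\omega\|_1=1$ and $\kappa\in[-1,1]$. It pays $\psi_\kappa(\omega^\top s)$, where $\psi_\kappa(z)=\frac12(z-\kappa)^+$. A flow is *$\varphi$-smooth* if
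$$\Pr[\kappa\in J\mid\omega]\le\varphi|J|+1/U\qquad\text{for every interval }J\text{ and every }\omega\text{ in its support}.$$

The term $1/U$ allows strikes to lie on a grid of ticks. Smoothness places no condition on portfolios, and sides and limit prices may depend arbitrarily on the contract. We fix a rational $\varphi\ge1/2$. Uniform strikes have $\varphi=1/2$.

### 5.1 Limits on Matching Combinatorial Financial Options

With unlimited computation, a linear number of orders is enough. The proof is in Appendix B.

**Proposition 1.** *In the options market, (OPT) has shortfall at most $\sqrt{U/n}$ on every flow. For $n\ge U$, there is a flow on which every exchange has shortfall at least $\frac14\sqrt{U/n}$.*

Efficient exchanges need far more orders, under a standard assumption going back to [2, 11]. Sum-of-squares lower bounds support the threshold in it [24].

**Assumption (Noisy XOR).** Fix $k\ge3$, $\nu\in(0,1/2)$, and $a<k/2$. An algorithm receives $\lfloor N^a\rfloor$ independent samples $(j_1,\dots,j_k,b)$, with indices uniform in $[N]$. In the *random* case, each $b$ is a fair sign. In the *planted* case, there is a hidden uniform $y\in\{\pm1\}^N$, and each $b$ equals $\prod_ly_{j_l}$, flipped independently with probability $\nu$. Every randomized polynomial-time algorithm distinguishes the two cases with advantage $o(1)$.

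Let $\delta_k$ be the probability that a sum of $k-2$ fair signs exceeds $k/(2\varphi)-2$ in absolute value. Then $\delta_k\to0$ as $k\to\infty$, and $\delta_k=0$ when $\varphi=1/2$.

**Theorem 3.** *Assume Noisy XOR. Fix $k\ge3$ and $0<\tau<k/2$, and let $n=\lfloor U^\tau\rfloor$ with $U\to\infty$. There is a coherent $\varphi$-smooth flow $P$ of calls on equally weighted, long-only baskets with*
$$G(P)\ge(1-\delta_k)\frac{\varphi}{4k^2}-o(1),$$
*on which every safe polynomial-time exchange has $\mathbb E[\overline W]\le o(n)$. For even $k$, the same holds for a coherent flow that is not smooth and has $G(P)\ge\frac16k^{-3/2}$.*

*Proof.* Form $k$ sectors of $N=\lfloor U/k\rfloor$ assets each, and index these assets by $(l,j)\in[k]\times[N]$. A basket takes one uniformly random asset $(l,j_l)$ from each sector, with weight $1/k$. Independently, $\kappa$ is uniform on the midpoints of $U$ equal cells of $[-\frac1{2\varphi},\frac1{2\varphi}]$. This makes the flow $\varphi$-smooth.

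For uniform $z\in\{\pm1\}^k$ with average $\bar z$, put
$$p(\kappa)=\mathbb E\,\psi_\kappa(\bar z),\qquad\alpha(\kappa)=\mathbb E\Big[\psi_\kappa(\bar z)\prod_lz_l\Big],\qquad v_b(\kappa)=p(\kappa)+b\,\alpha(\kappa).$$
Thus $v_b(\kappa)\in[0,1]$ is the expected payoff given $\prod_lz_l=b$. To complete the order, draw a fair sign $b$, and set $v=v_b(\kappa)$ and $\sigma=b\operatorname{sign}\alpha(\kappa)$. Buyers bid $p+|\alpha|$, and sellers ask $p-|\alpha|$.

Filling every order is a balanced rule, and $p$ is the expected payoff when asset values are independent fair signs. By Lemma 1, the flow is coherent and $G(P)=\mathbb E|\alpha(\kappa)|$.

*The available surplus.* Let $z_r=-1+2r/k$ for $0\le r\le k$. Then $2^k\alpha(\kappa)$ is the $k$-th finite difference of $j\mapsto\psi_\kappa(z_j)$. When $\kappa=z_r$, the second difference equals $1/k$ at $j=r-1$ and vanishes elsewhere. Hence
$$\alpha(z_r)=\frac{(-1)^{k-1-r}}{4k}\cdot2^{-(k-2)}\binom{k-2}{r-1}.\tag{1}$$
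These values alternate in sign, and $\alpha$ is linear between them. On a cell of width $2/k$ with endpoint magnitudes $A$ and $A'$,
$$\int|\alpha|=\frac{A^2+A'^2}{k(A+A')}\ge\frac{A+A'}{2k}.$$
Summing over the cells inside the strike range gives
$$\int_{|\kappa|\le1/(2\varphi)}|\alpha|\ \ge\ \frac1k\sum_{r:\,|z_r|\le\frac1{2\varphi}-\frac2k}|\alpha(z_r)|\ =\ \frac{1-\delta_k}{4k^2}.$$
As $\alpha$ is $\frac12$-Lipschitz, $G(P)$ is $\varphi$ times this integral, up to $O(1/U)$.

For the second flow, fix $\kappa=0$ instead. Then (1) and $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ give $G(P)\ge\frac16k^{-3/2}$.

*The reduction.* Turn each of $n$ XOR samples into an order as above, using its indices and its sign $b$. For large $U$, we have $n\le N^a$ for some fixed $a<k/2$. Run the exchange, and accept with probability $W/n$ clipped to $[0,1]$.

*Suppose that the samples are random.* The book is drawn from $P$. Covered matches have $W\le n$, so we accept with probability at least $\mathbb E[\overline W]/n$.

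*Suppose that the samples are planted.* Define a random state by $s_{(l,j)}=\zeta_ly_j$, where $\zeta\in\{\pm1\}^k$ is uniform subject to $\prod_l\zeta_l=1$. The $k$ asset values in any basket are then uniform subject to having product $b^*=\prod_ly_{j_l}$. So the expected payoff of the option is exactly $v_{b^*}(\kappa)$.

Apply Lemma 1(b) with this distribution of states. An order with $b=b^*$ contributes zero, and any other order contributes at most one. A covered match therefore has surplus at most the number of flipped samples, and we accept with probability at most $\nu+2^{-n}$.

The assumption gives $\mathbb E[\overline W]/n\le\nu+o(1)$ on $P$. Since $P$ does not depend on $\nu$, we may take $\nu$ arbitrarily small. ∎

### 5.2 A Semidefinite Mechanism to Match Combinatorial Financial Options

Our mechanism bounds the liability from each order by a polynomial in the value of its portfolio. It then bounds the sum of these polynomials by a semidefinite program. Traders still receive their exact option payoffs.

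Fix an integer $t\ge1$. For a univariate polynomial $q$, let $\|q\|_1$ be the sum of the absolute values of its coefficients. Choose an integer $\Lambda=\Lambda(t)$ such that $\|q\|_1\le\Lambda$ whenever $\deg q\le2t$ and $|q|\le2$ on $[-1,1]$.

Let $\chi(s)$ list the $R\le(U+1)^t$ monomials in $s$ of degree at most $t$. Split every monomial of degree at most $2t$, in one fixed way, into a product of two of these. Expanding $q(\omega^\top s)$ then gives a matrix $M(\omega,q)$, linear in $q$, with
$$q(\omega^\top s)=\chi(s)^\top M(\omega,q)\,\chi(s),\qquad\sum_{a,b}|M_{ab}(\omega,q)|\le\|q\|_1.\tag{2}$$
The inequality uses $\|\omega\|_1=1$. Define the convex, subadditive function
$$\Gamma(M)=\max\{\langle M,X\rangle:X\succeq0,\ X_{aa}\le1\ \forall a\}.$$

Let $Z$ be a grid in $[-1,1]$ of mesh $1/(n(2t\Lambda+1))$. The mechanism chooses fills $x\in[0,1]^n$ and polynomials $q_i$ of degree at most $2t$:

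$$\begin{aligned}\max_{x,q}\quad&\sum_i\sigma_ix_iv_i-\Gamma\Big(\sum_iM(\omega_i,q_i)\Big)\\ \text{s.t.}\quad&q_i(z)\ge\sigma_ix_i\psi_{\kappa_i}(z)\quad\forall i,\ \forall z\in Z,\qquad\|q_i\|_1\le\Lambda\quad\forall i.\end{aligned}\tag{M}$$

It computes a feasible point within 1 of the optimum. It then sets $L$ to a number between $\Gamma+1$ and $\Gamma+2$, where $\Gamma$ is evaluated at that point.

The analysis needs polynomials that enclose the option payoff tightly for most strikes. We obtain them from a mean-preserving perturbation built from the classical Fejér–Korovkin kernel [22]. Write $\theta_t=\tan\frac{\pi}{2t+1}$.

**Lemma 2.** *For each $\kappa\in[-1,1]$, there are polynomials $q^\pm_\kappa$ of degree at most $2t$ with $q^-_\kappa\le\psi_\kappa\le q^+_\kappa$ and $|q^\pm_\kappa|\le3/2$ on $[-1,1]$. At every $z\in[-1,1]$, the gap $e_\kappa=q^+_\kappa-q^-_\kappa$ satisfies $e_\kappa(z)\le\theta_t/4$. For a $\varphi$-smooth flow, it also satisfies*
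$$\mathbb E[e_\kappa(z)\mid\omega]\le\tfrac12\big(\varphi\theta_t^2+\theta_t/U\big).$$

*Proof.* Let $\rho=\cos\frac\pi{2t+1}\ge\frac12$. For $0\le j<2t$, take $d_j$ proportional to $\sin\frac{(j+1)\pi}{2t+1}$, with $\sum_jd_j^2=1$. Let the angle $\xi$ have density
$$\mathcal K(\xi)=\frac1{2\pi}\Big|\sum_jd_je^{\mathrm ij\xi}\Big|^2.$$
This is an even trigonometric polynomial of degree $2t-1$. With $d_{-1}=d_{2t}=0$, we have $d_{j-1}+d_{j+1}=2\rho d_j$. Hence $\mathbb Ee^{\mathrm i\xi}=\sum_jd_jd_{j+1}=\rho$.

For $z=\cos\vartheta$, set $Y=\cos(\vartheta+\xi)/\rho$. Then $|Y|\le2$, $\mathbb EY=z$, and
$$\mathbb E(Y-z)^2\le\mathbb E|e^{\mathrm i\xi}/\rho-1|^2=\rho^{-2}-1=\theta_t^2.$$
For measurable $g$ bounded on $[-2,2]$, the expectation $\mathbb Eg(Y)=\int g(\cos u/\rho)\,\mathcal K(u-\vartheta)\,du$ is an even trigonometric polynomial in $\vartheta$ of degree at most $2t-1$. It is therefore a polynomial in $z$ of degree at most $2t-1$. Define
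$$q^+_\kappa(z)=\mathbb E\,\psi_\kappa(Y),\qquad q^-_\kappa(z)=\tfrac12(z-\kappa)\Pr[Y>\kappa].$$
Jensen's inequality gives $q^+_\kappa\ge\psi_\kappa$. The bounds $q^-_\kappa\le\psi_\kappa$ and $|q^\pm_\kappa|\le3/2$ are immediate. Moreover,
$$2e_\kappa(z)=\mathbb E\big[(Y-z)\mathbf 1[Y>\kappa]\big]\le\mathbb E(Y-z)^+=\tfrac12\mathbb E|Y-z|\le\theta_t/2.$$
Subtracting $\mathbb E[Y-z]\,\mathbf 1[z>\kappa]=0$ also shows that
$$2e_\kappa(z)\le\mathbb E\big[|Y-z|\,\mathbf 1[\kappa\text{ lies weakly between }z\text{ and }Y]\big].$$
The law of $Y$ does not depend on $\kappa$. Averaging over a smooth strike bounds the right side by $\varphi\,\mathbb E(Y-z)^2+\mathbb E|Y-z|/U$, as required. ∎

**Theorem 4.** *For every fixed $t\ge1$, Mechanism (M) is a deterministic, riskless, polynomial-time exchange for the options market. For a constant $C_t$, its shortfall is at most*
$$\frac{\varphi\theta_t^2}{4}+\frac1U+C_t\sqrt{\frac{U^t}{n}}\quad\text{on every }\varphi\text{-smooth flow},\qquad\frac{\theta_t}{8}+C_t\sqrt{\frac{U^t}{n}}\quad\text{on every flow}.$$

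*Proof.* The feasible set is a bounded polytope of polynomial size, with a ball around the point $x_i=1/2$, $q_i\equiv1$. The objective is concave and Lipschitz, and semidefinite programming evaluates it to any accuracy. The ellipsoid method therefore finds the required point in polynomial time.

*No risk.* The function $q_i-\sigma_ix_i\psi_{\kappa_i}$ is $(2t\Lambda+1)$-Lipschitz on $[-1,1]$ and nonnegative on $Z$. It is thus at least $-1/n$ throughout the interval. For any state $s$, the matrix $\chi(s)\chi(s)^\top$ is feasible in the definition of $\Gamma$. By (2),
$$\sum_i\sigma_ix_i\psi_{\kappa_i}(\omega_i^\top s)\le1+\sum_iq_i(\omega_i^\top s)\le1+\Gamma\Big(\sum_iM(\omega_i,q_i)\Big)\le L.$$

*Surplus.* It suffices to exhibit a good feasible point, which may depend on $P$. Let $\Delta=\theta_t/8$. For a smooth flow, replace $\Delta$ by $(\varphi\theta_t^2+\theta_t/U)/4$ if that is smaller. Let $x(\cdot)$ be an optimal balanced rule.

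Put $\tilde q_o=x(o)q^+_\kappa$ for a buy order and $\tilde q_o=-x(o)q^-_\kappa$ for a sell order. Then $\tilde q_o\ge\sigma x(o)\psi_\kappa$ on $[-1,1]$, and
$$\tilde q_o=\sigma x(o)\,q^-_\kappa+\mathbf 1[\sigma=1]\,x(o)\,e_\kappa .$$
By balance, the first term has mean zero given the contract. Balance also gives $\mathbb E[\mathbf 1[\sigma=1]x(o)\mid\omega,\kappa]\le1/2$. By Lemma 2, the polynomial $r_\omega=\mathbb E[\tilde q_o\mid\omega]$ therefore satisfies $0\le r_\omega\le\Delta$ on $[-1,1]$.

Now choose
$$x_i=x(o_i),\qquad q_i=\tilde q_{o_i}-r_{\omega_i}+\Delta .$$
Then $q_i\ge\tilde q_{o_i}$ on $[-1,1]$. Since $\Delta<1/4$, both $q_i$ and $q_i-\Delta$ are bounded by 2 there. So the point is feasible.

The matrices $M_i=M(\omega_i,q_i-\Delta)$ are independent. They have mean zero, because $\mathbb E[q_i-\Delta\mid\omega_i]=0$. By (2), the absolute entries of each sum to at most $\Lambda$.

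Grothendieck's inequality gives $\Gamma(M)\le2\max_{y,y'\in\{\pm1\}^R}y^\top My'$. For each of the $4^R$ pairs $(y,y')$, the sum $\sum_iy^\top M_iy'$ has independent, centered terms in $[-\Lambda,\Lambda]$. The sub-Gaussian maximal inequality yields
$$\mathbb E\,\Gamma\Big(\sum_iM_i\Big)\le2\Lambda\sqrt{2n\ln4^R}\le4\Lambda\sqrt{nR}.$$
The constants $\Delta$ add $n\Delta$ to one diagonal entry, and so add at most $n\Delta$ to $\Gamma$. The expected objective at our point is thus at least $nG(P)-n\Delta-4\Lambda\sqrt{nR}$. Approximate optimization and the choice of $L$ cost at most 3 more. Dividing by $n$ proves both bounds. ∎

For $\tau\ge2$, consider books of $\lfloor U^\tau\rfloor$ orders. For an exchange, take its worst shortfall over $\varphi$-smooth flows, and then the limit superior as $U\to\infty$. Let $\varepsilon^*_\varphi(\tau)$ be the infimum of this quantity over safe polynomial-time exchanges. Define $\varepsilon^*(\tau)$ in the same way using all flows.

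**Corollary 4.1.** *In the options market, for fixed $\varphi$ and $\tau\to\infty$,*
$$(1-o(1))\frac{\varphi}{16\tau^2}\le\varepsilon^*_\varphi(\tau)\le(\pi^2+o(1))\frac{\varphi}{16\tau^2},\qquad\Omega(\tau^{-3/2})\le\varepsilon^*(\tau)\le O(\tau^{-1}).$$
*The upper bounds are unconditional, and the lower bounds assume Noisy XOR.*

*Proof.* Apply Theorem 4 with $t=\lceil\tau\rceil-1<\tau$. Apply Theorem 3 with the least even $k>2\tau$. ∎

Equivalently, under Noisy XOR, the exponent $\tau$ needed for shortfall $\varepsilon\to0$ on smooth flows lies between $1-o(1)$ and $\pi+o(1)$ times $\frac14\sqrt{\varphi/\varepsilon}$.

*Remarks.*

1. **Hedging the cap.** The model of [31] allows every $S\in\mathbb R^U_{\ge0}$. Removing the cap changes a payoff by at most $\sum_j|\omega_j|(S_j-1)^+$. Suppose that single-asset calls struck at the cap can be bought in any quantity for at most $a$ each. Buying $\sum_ix_i|\omega_{ij}|$ calls on each asset $j$ makes (M) riskless for all $S\in\mathbb R^U_{\ge0}$, and adds at most $a$ to the shortfall.
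2. **Without a cap or a hedge.** A put with strike 1 on the average of a set $A$ of assets, restricted to $S\in\{0,U\}^U$, is a parlay on $A$. By Theorem 2, consolidating all flows of such puts is at least as hard as agnostically learning conjunctions.

## 6 Discussion

These results address both questions of Wang et al. for independently drawn orders and the deep-market benchmark. The restrictions on securities that permit efficient consolidation are exactly those that make them agnostically learnable. Batches of $O(m/\varepsilon^2)+\tilde O(\varepsilon^{-3})$ orders then suffice over a long enough horizon, where $m$ is the learner's sample size. For capped options, no restriction on portfolios is needed at any fixed accuracy. Under Noisy XOR, however, polynomial-time clearing needs many more traders than optimal clearing does.

The guarantees are asymptotic, and the constants have not been tuned for practice. They do not approximate (OPT) on arbitrary books. On incoherent flows, they may leave arbitrage between the deep markets unexploited.

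Two questions remain open. *First*, what is the right exponent when strikes may be concentrated? Our bounds leave it between $\varepsilon^{-2/3}$ and $\varepsilon^{-1}$. *Second*, does the characterization survive when traders learn from earlier prices, so that the order flow changes over time?

## A Deferred Proofs from Section 4

### A.1 Proof of Theorem 2

Write $g_S=2f(\cdot,S)-1$. Convert an example $(c,y)$ into the order $(c,y,(1+y)/2)$, which buys at 1 or sells at 0. For every state $S$, Lemma 1(b) gives
$$\overline W\le\frac{n-Z_S}{2},\qquad\text{where }Z_S=\sum_iy_ig_S(c_i).\tag{3}$$
This also holds for uncovered matches, because the right side is nonnegative.

*A test.* Let $\mathcal T$ run the exchange on $n$ examples. It outputs 1 if $W\ge(\frac12-8\varepsilon)n$, and 0 otherwise. The threshold is positive.

Suppose that the labels are fair signs, independent of the contracts. Filling all orders is balanced, so $G\ge1/2$. For a fixed $S$, the nonnegative variable $(n-Z_S)/2-\overline W$ has mean at most $\varepsilon n$. It exceeds $6\varepsilon n$ with probability at most $1/6$. Also, $\Pr[Z_S>4\varepsilon n]\le e^{-8}$ by Hoeffding's inequality. Thus $\Pr[\mathcal T=1]\ge3/4$.

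Suppose instead that
$$\mathbb E[y\,g_S(c)]\ge18\varepsilon\quad\text{for some state }S.\tag{4}$$
Then $\Pr[Z_S\le16\varepsilon n]\le e^{-2}$. By (3) and safety, $\Pr[\mathcal T=1]\le e^{-2}+2^{-n}\le1/4$.

*A weak predictor.* Assume (4). Choose $j\in[n]$ uniformly. Fill the positions before $j$ with real examples, and those after $j$ with examples relabeled by fair signs. Fix the coins of the exchange. With $(c,\pm1)$ in position $j$, define
$$g(c)=\mathcal T(\dots,(c,-1),\dots)-\mathcal T(\dots,(c,1),\dots)\in\{-1,0,1\}.$$
Changing position $j$ from a fair label to a real label lowers the acceptance probability by $\frac12\mathbb E[y\,g(c)\mid j]$. These changes sum to at least $1/2$ over all $j$. So $\mathbb E[y\,g(c)]\ge1/n$ on average over $g$. Consequently, with probability at least $1/(2n)$, the sampled $g$ has $\mathbb E[y\,g(c)]\ge1/(2n)$.

*Boosting.* Now take an arbitrary distribution of examples. Maintain $F:\mathcal C\to\mathbb R$, initially zero, and let $h$ be $F$ clipped to $[-1,1]$. The *score* of a function $g$ is $\mathbb E[(y-h(c))g(c)]$. Repeat the following for at most $4n^2+1$ rounds.

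1. Relabel fresh examples with random signs of conditional mean $(y-h(c))/2$. Use them to sample $O(n\log n)$ weak predictors as above. Add $-\operatorname{sign}h$ to this list.
2. Estimate every score on the list within $1/(4n)$, using $O(n^2\log n)$ fresh examples.
3. If some $g$ has estimate at least $3/(4n)$, set $F\leftarrow F+g/(2n)$. Otherwise, stop.

Output $(1+\operatorname{sign}h)/2$. It can be evaluated by replaying the updates in order. The procedure uses $O(n^4\log n)$ examples.

With suitable constants, two events hold in every round, with total probability at least $1/2$. First, all estimates are accurate. Second, if some $g_S$ has score at least $36\varepsilon$, then the list contains a function with score at least $1/n$. The second follows because the relabeled examples then satisfy (4). Assume both events.

Let $H(0)=0$, and let $H'(a)$ be $a$ clipped to $[-1,1]$. The potential $\mathbb E[H(F(c))-yF(c)]$ starts at zero and is always at least $-1/2$. Every update uses a function $|g|\le1$ with score at least $1/(2n)$. Since $H'$ is 1-Lipschitz, the update lowers the potential by at least
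$$\frac1{4n^2}-\frac1{8n^2}=\frac1{8n^2}.$$
So the procedure stops in step 3 within the allotted rounds.

At that point, every $g_S$ has score below $36\varepsilon$, and $-\operatorname{sign}h$ has score below $1/n\le\varepsilon$. Hence, for every $S$,
$$\mathbb E[y\,g_S]\le\mathbb E[h\,g_S]+36\varepsilon\le\mathbb E|h|+36\varepsilon\le\mathbb E[y\operatorname{sign}h]+37\varepsilon .$$
Rescaling from $[-1,1]$ to $[0,1]$ halves the error, which is then at most $19\varepsilon$. ∎

## B Deferred Proofs from Section 5

### B.1 Proof of Proposition 1

Fill the orders by an optimal balanced rule, and set $L=\max_s\sum_i\sigma_ix_i\psi_{\kappa_i}(\omega_i^\top s)$. For every $s$, each summand has mean zero. Let $\xi_i$ be independent fair signs. Apply symmetrization, and then the contraction lemma to the $\frac12$-Lipschitz maps $z\mapsto\sigma_ix_i\psi_{\kappa_i}(z)$ [7, Chapter 26]. This gives
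$$\mathbb EL\le2\,\mathbb E\max_s\sum_i\xi_i\sigma_ix_i\psi_{\kappa_i}(\omega_i^\top s)\le\mathbb E\Big\|\sum_i\xi_i\omega_i\Big\|_1\le\sqrt{Un}.$$
The expected surplus is $nG(P)-\mathbb EL$, which proves the upper bound.

For the lower bound, let each order concern a uniformly random single asset $j$, with $\kappa=-1$, so that it pays $(1+s_j)/2$. It buys at 1 or sells at 0 with equal probability, so $G(P)=1/2$. Let $X_j$ be the number of buy orders minus the number of sell orders on asset $j$. Taking $s_j=\operatorname{sign}X_j$ in (3) gives $\overline W\le(n-\sum_j|X_j|)/2$.

We have $\mathbb EX_j^2=n/U\ge1$ and $\mathbb EX_j^4\le4(n/U)^2$. By Hölder's inequality,
$$\mathbb E|X_j|\ge\frac{(\mathbb EX_j^2)^{3/2}}{(\mathbb EX_j^4)^{1/2}}\ge\frac12\sqrt{n/U}.$$
The shortfall is therefore at least $\frac14\sqrt{U/n}$. ∎
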